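\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lp}{\tilde{\mathcal{L}}_p}
\newcommand{\Lc}{\tilde{\mathcal{L}}_c}
\newcommand{\mah}{\mathfrak{m}}

\title{A Short Proof of a Sufficient Condition for Consensusability of Linear Interconnected Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turan, Xu, and Ferrari-Trecate gave an algebraic sufficient condition for the consensusability of identical, controllable, single-input agents on undirected graphs, when the physical coupling matrix is a multiple of the state matrix. We give a short, self-contained proof of their theorem, with the same condition and the same gain. Instead of splitting the network into modes, we split the agent state along the input direction and apply Pythagoras' theorem. This makes their assumption of commuting physical and communication Laplacians unnecessary. The Riccati inequality defining the gain, whose solvability they quote from the literature, is solved by an explicit series. We also give a direct proof of their linear-programming test for simultaneous stabilization of controllable single-input systems, with strict inequalities, and show that strictness is needed.
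\end{abstract}

\section{Introduction}

A multi-agent system (MAS) is called consensusable when some controller in a given distributed class makes the agents agree asymptotically. For discrete-time single-input agents without physical coupling, this property is well understood. The authors of~\cite{you} characterize it through the unstable eigenvalues of the agents and the extreme nonzero eigenvalues of the communication Laplacian. The work~\cite{gu} studies the same problem and relaxes the condition by dynamic filtering. Riccati-based designs for directed graphs are given in~\cite{li,hengster}.

Linear interconnected MASs (LIMASs), in which a second graph couples the agents physically, are studied in~\cite{turan} and in its preliminary version~\cite{turan0}. The main analytical result is~\cite[Theorem~3]{turan}. It concerns a coupling matrix proportional to the state matrix, and gives a sufficient condition for consensusability together with a gain. Its proof has three parts. The two Laplacians are assumed to commute and are diagonalized together, which yields a simultaneous stabilization problem. A min--max problem is then solved to obtain a common Lyapunov inequality for the modes. Finally, the Lyapunov matrix is supplied by a theorem on a modified Riccati inequality from control over lossy networks~\cite{schenato}.

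This paper gives a simpler proof, and its contributions are the following. First, we estimate the whole network in one step, by writing its update as a sum of two orthogonal terms. No modes are introduced, so the Laplacians need not commute. Removing that assumption is listed as future work in~\cite{turan}, and we know of no earlier proof of the theorem without it. Second, we replace the appeal to~\cite{schenato} by a formula for the Lyapunov matrix. The formula rests on a classical idea of minimum-energy control, the reflection of unstable poles in the unit circle~\cite{kwakernaak,braslavsky}. Third, we observe that the pole-placement identity needed for this formula also proves the linear-programming (LP) test in~\cite[Theorem~1]{turan}, once its inequalities are made strict. The scalar and necessary conditions of~\cite{turan} are not considered here.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:lp} treats pole placement and the LP test. The main theorem is proved in Section~\ref{sec:main}, which needs only Lemma~\ref{lem:companion} from Section~\ref{sec:lp}. Sections~\ref{sec:example} and~\ref{sec:conclusion} contain an example and conclusions.

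\subsection{Notation}

We write $\I$ for an identity matrix, $\one$ for a vector of ones, and $\otimes$ for the Kronecker product. The Euclidean norm and its induced matrix norm are both denoted by $\|\cdot\|$. For $P=P^\top\succ0$ and a real vector or matrix $Y$, let $\|Y\|_P^2\triangleq\operatorname{tr}(Y^\top PY)$. This is the sum of the squared norms of the rows of $P^{1/2}Y$, and hence
\begin{equation}\label{eq:submult}
\|YT\|_P\le\|Y\|_P\,\|T\|.
\end{equation}
A matrix $F$ with eigenvalues $z_1,\dots,z_n$, counted with multiplicity, is Schur stable if all $|z_j|<1$. Its Mahler measure is $\mah(F)\triangleq\prod_j\max\{1,|z_j|\}$.

\subsection{Preliminaries on graph Laplacians}

The Laplacian of an undirected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$ is defined by $(\Lcal y)_i=\sum_ja_{ij}(y_i-y_j)$. It is symmetric and positive semidefinite, and $\Lcal\one=0$. Fix $Q\in\RR^{N\times(N-1)}$ whose columns are an orthonormal basis of $\one^\perp$, and set $\tilde\Lcal\triangleq Q^\top\Lcal Q$. Then $\Lcal Q=Q\tilde\Lcal$, and $\tilde\Lcal\succ0$ if the graph is connected.

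\section{Problem Formulation}\label{sec:problem}

Following~\cite{turan}, we consider the agents and controllers
\begin{equation}\label{eq:limas}
\begin{split}
x_i^+&=Ax_i+A_p\sum_ja_{ij}(x_j-x_i)+Bu_i,\\
u_i&=K\sum_jb_{ij}(x_i-x_j),\qquad i=1,\dots,N,
\end{split}
\end{equation}
where $x_i\in\RR^n$, $u_i\in\RR$, and $K\in\RR^{1\times n}$. The weights $a_{ij}$ define an undirected physical graph, possibly disconnected, with Laplacian $\Lcal_p$. The weights $b_{ij}$ define a connected undirected communication graph with Laplacian $\Lcal_c$. The eigenvalues of $\Lp$ and $\Lc$ are $\lambda_{p,i}\ge0$ and $\lambda_{c,i}>0$, $i=2,\dots,N$. The extreme eigenvalues of $\Lc$ are $\lambda_{c,\min}$ and $\lambda_{c,\max}$.

Let $\bar x\triangleq\frac1N\sum_ix_i$. A gain $K$ \emph{achieves consensus} if $x_i(t)-\bar x(t)\to0$ for all $i$ and all initial states. This is the property established in~\cite{turan}. The average itself obeys $\bar x^+=A\bar x$ whatever the gain.

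\smallskip
\noindent\textbf{Problem 1}: \emph{Find conditions under which \eqref{eq:limas} is consensusable, that is, some $K$ achieves consensus.}
\smallskip

We collect the disagreement in the $n\times(N-1)$ matrix $X\triangleq[x_1,\dots,x_N]Q$, which satisfies
\begin{equation}\label{eq:X}
X^+=AX-A_pX\Lp+BKX\Lc.
\end{equation}
The columns of $XQ^\top$ are the vectors $x_i-\bar x$. Thus $K$ achieves consensus exactly when every solution of~\eqref{eq:X} tends to zero.

\section{Pole Placement and the Simultaneous Stabilization Test}\label{sec:lp}

Let $(A_l,B_l)$, $l=1,\dots,M$, be controllable single-input pairs of order $m$. Let $r_l$ be the last row of the inverse of $\mathcal M_l\triangleq[B_l,A_lB_l,\dots,A_l^{m-1}B_l]$. Denote by $V_l$ the matrix with rows $-r_lA_l^j$, $j=0,\dots,m-1$, and set $v_l\triangleq-r_lA_l^m$. The next lemma is the classical reduction to controller form~\cite{kailath}.

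\begin{lemma}\label{lem:companion}
The matrix $V_l$ is invertible. If $K=c^\top V_l+v_l$ with $c=[c_0,\dots,c_{m-1}]^\top\in\RR^m$, then $A_l+B_lK$ has characteristic polynomial $z^m+\sum_jc_jz^j$.
\end{lemma}

\begin{proof}
By definition, $r_lA_l^jB_l$ is $0$ for $j<m-1$ and $1$ for $j=m-1$. Hence $V_l\mathcal M_l$ has entries $-1$ on the antidiagonal and $0$ above it, so $V_l$ is invertible. For the same reason, the rows of $V_l(A_l+B_lK)$ are the last $m-1$ rows of $V_l$, followed by $v_l-K=-c^\top V_l$. Therefore $V_l(A_l+B_lK)V_l^{-1}$ is the companion matrix of the stated polynomial.
\end{proof}

For $M\ge2$, we write the matrices of the LP test in~\cite{turan} in factored form. Let $T\triangleq\operatorname{diag}(V_1^\top,\dots,V_M^\top)$. Define $D\in\RR^{(M-1)\times M}$ by $(Dy)_l=y_l-y_{l+1}$, and $U\in\RR^{M\times(M-1)}$ by $U_{lk}=1$ for $l\le k$ and $U_{lk}=0$ otherwise. The matrices are
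\begin{gather*}
V=(D\otimes\I_m)T,\qquad V^\dagger=T^{-1}(U\otimes\I_m),\\
\Psi=T^{-1}(\one\otimes\I_m),\qquad H=\I_M\otimes\Gamma,\\
v=[v_2-v_1,\dots,v_M-v_{M-1}]^\top,
\end{gather*}
where the rows of $\Gamma$ are the $2^m$ vectors with entries $\pm1$.

\begin{theorem}[{cf.~\cite[Theorem~1]{turan}}]\label{thm:lp}
For controllable single-input pairs $(A_l,B_l)$:
\begin{enumerate}
\item every $V_l$ is invertible;
\item $VV^\dagger=\I$, so $V$ has full row rank, and the columns of $\Psi$ span $\ker V$;
\item if $w\in\RR^m$ satisfies, entrywise,
\begin{equation}\label{eq:lp}
H\Psi w<\one-HV^\dagger v,
\end{equation}
then $K=v_M+w^\top$ makes every $A_l+B_lK$ Schur stable. If \eqref{eq:lp} holds with $\le$, the eigenvalues of these matrices lie in the closed unit disk.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1) is in Lemma~\ref{lem:companion}. Item 2) follows from $DU=\I$ and $\ker D=\RR\one$. For 3), telescoping shows that the $l$th block $c$ of $V^\dagger v+\Psi w$ satisfies $c^\top V_l=K-v_l$. The corresponding rows of~\eqref{eq:lp} say that $\sum_j|c_j|<1$. By Lemma~\ref{lem:companion}, an eigenvalue $z$ of $A_l+B_lK$ with $|z|\ge1$ obeys $|z|^m\le|z|^{m-1}\sum_j|c_j|$, that is, $|z|\le\sum_j|c_j|$. Both claims follow.
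\end{proof}

\begin{remark}
In~\cite{turan}, Schur stability is asserted with $\le$ in~\eqref{eq:lp}. That version fails on the boundary. Take $m=1$, $M=2$, $A_1=1$, $A_2=-1$, and $B_1=B_2=1$. Then $w=-1$ satisfies the non-strict inequalities, but no $K$ satisfies both $|1+K|<1$ and $|-1+K|<1$.
\end{remark}

\section{The Algebraic Condition for Consensusability of LIMASs}\label{sec:main}

We work under two assumptions.

\begin{assumption}\label{ass:ctrb}
The pair $(A,B)$ is controllable.
\end{assumption}

\begin{assumption}\label{ass:prop}
$A_p=\alpha A$ for some $\alpha\in\RR$.
\end{assumption}

\begin{remark}
The hypotheses of~\cite[Theorem~3]{turan} are Assumption~\ref{ass:prop}, controllability of every pair $((1-\alpha\lambda_{p,i})A,B)$, and $\Lcal_p\Lcal_c=\Lcal_c\Lcal_p$. The second implies Assumption~\ref{ass:ctrb}, and the third is not used below.
\end{remark}

The symmetric matrix $S\triangleq\I-\alpha\Lp$ has eigenvalues $\alpha_i\triangleq1-\alpha\lambda_{p,i}$, and \eqref{eq:X} becomes
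\begin{equation}\label{eq:XS}
X^+=AXS+BKX\Lc.
\end{equation}
Set $\alpha_{\min}\triangleq\min_i|\alpha_i|$, $\alpha_{\max}\triangleq\max_i|\alpha_i|=\|S\|$, and
\[
\bar A\triangleq\alpha_{\max}A,\qquad\sigma_c\triangleq1-\mah(\bar A)^{-2}.
\]
The gain has the form
\begin{equation}\label{eq:gain}
K=-k(B^\top PB)^{-1}B^\top PA,
\end{equation}
where $k\in\RR$ and $P\succ0$ solves the modified Riccati inequality
\begin{equation}\label{eq:mare}
\bar A^\top P\bar A-\sigma\bar A^\top PB(B^\top PB)^{-1}B^\top P\bar A\prec P.
\end{equation}
We first construct $P$ and then analyze the network.

\subsection{An explicit solution of the Riccati inequality}

The statement of the following lemma is known~\cite{schenato}; see also~\cite{elia}. We prove it by moving the unstable poles just inside their mirror images in the unit circle.

\begin{lemma}\label{lem:mare}
If $(\bar A,B)$ is controllable and $\sigma>\sigma_c$, then \eqref{eq:mare} has a solution $P\succ0$.
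\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be the eigenvalues of $\bar A$. Put $\mu_j=\eta\max\{1,|z_j|\}$ and $\mu=\prod_j\mu_j$, with $\eta>1$ so close to $1$ that $1-\mu^{-2}<\sigma$. The numbers $z_j/\mu_j^2$ lie in the open unit disk and are the roots of a real polynomial. By Lemma~\ref{lem:companion}, they are the eigenvalues of $F=\bar A+BG$ for some real row $G$. For $\varepsilon>0$, define
\begin{equation}\label{eq:P}
P=\sum_{t\ge0}(F^\top)^t(G^\top G+\varepsilon\I)F^t\succ0.
\end{equation}

We first bound $\beta\triangleq B^\top PB$. For $|z|=1$, the determinant formula for a rank-one update gives
\[
1+G(z\I-F)^{-1}B=\frac{\det(z\I-\bar A)}{\det(z\I-F)}=\prod_j\frac{z-z_j}{z-z_j/\mu_j^2}.
\]
The $j$th factor has modulus at most $\mu_j$, because
\[
\mu_j^2\Big|z-\frac{z_j}{\mu_j^2}\Big|^2-|z-z_j|^2=(\mu_j^2-1)\Big(1-\frac{|z_j|^2}{\mu_j^2}\Big)>0.
\]
Since $(z\I-F)^{-1}=\sum_{t\ge0}F^tz^{-t-1}$, Parseval's identity yields $1+\sum_t(GF^tB)^2\le\mu^2$. Hence $1+\beta\le\mu^2+\varepsilon\sum_t\|F^tB\|^2$, and we can fix $\varepsilon$ so small that $\beta/(1+\beta)<\sigma$.

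By~\eqref{eq:P}, $P=F^\top PF+G^\top G+\varepsilon\I$. Therefore, for $x\ne0$,
\begin{align*}
\|x\|_P^2&>\|\bar Ax+BGx\|_P^2+(Gx)^2\\
&\ge\min_{u\in\RR}\big(\|\bar Ax+Bu\|_P^2+u^2\big)\\
&=\|\bar Ax\|_P^2-\frac{(B^\top P\bar Ax)^2}{1+\beta}.
\end{align*}
As $1/(1+\beta)<\sigma/\beta$, this implies~\eqref{eq:mare}.
\end{proof}

\subsection{Sufficient conditions}

The controller acts only along $B$. It replaces $S$ by $S-k\Lc$ in that direction and leaves the $P$-orthogonal directions unchanged, so the two matrices can be bounded separately.

\begin{lemma}\label{lem:pyth}
Let Assumption~\ref{ass:prop} hold and $B\ne0$. If $P\succ0$ solves~\eqref{eq:mare} and
\begin{equation}\label{eq:norm}
\|S-k\Lc\|^2\le(1-\sigma)\alpha_{\max}^2,
\end{equation}
then the gain~\eqref{eq:gain} achieves consensus.
\end{lemma}

\begin{proof}
Let $\Pi=B(B^\top PB)^{-1}B^\top P$ be the $P$-orthogonal projection onto the line spanned by $B$. Then $BK=-k\Pi A$, and \eqref{eq:XS} reads
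\[
X^+=(\I-\Pi)AX\,S+\Pi AX\,(S-k\Lc).
\]
The columns of the first term are $P$-orthogonal to those of the second. For $X\ne0$, Pythagoras' theorem, \eqref{eq:submult}, and \eqref{eq:norm} give
\begin{align*}
\|X^+\|_P^2&\le\|(\I-\Pi)\bar AX\|_P^2+(1-\sigma)\|\Pi\bar AX\|_P^2\\
&=\|\bar AX\|_P^2-\sigma\|\Pi\bar AX\|_P^2<\|X\|_P^2,
\end{align*}
where the last step is~\eqref{eq:mare} applied to each column of $X$. By compactness of the unit sphere, the linear map $X\mapsto X^+$ has norm less than one. Thus $X(t)\to0$.
\end{proof}

To state the main theorem, let $k^*$ and $d$ be the midpoint and the half-length of the smallest interval containing all ratios $\alpha_i/\lambda_{c,j}$, $i,j\in\{2,\dots,N\}$:
\[
k^*-d=\min_{i,j}\frac{\alpha_i}{\lambda_{c,j}},\qquad k^*+d=\max_{i,j}\frac{\alpha_i}{\lambda_{c,j}}.
\]

\begin{theorem}[{\cite[Theorem~3]{turan}, without commutation}]\label{thm:main}
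Let Assumptions~\ref{ass:ctrb} and~\ref{ass:prop} hold. If $\bar A$ is Schur stable, then $K=0$ achieves consensus. Otherwise, suppose that
\begin{equation}\label{eq:cond}
d^2<\frac{\alpha_{\min}^2-\alpha_{\max}^2\sigma_c}{\lambda_{c,\max}^2}.
\end{equation}
Then \eqref{eq:mare} has a solution $P\succ0$ for
\[
\sigma=\min_{i,j}\frac{2\alpha_i\lambda_{c,j}k^*-\lambda_{c,j}^2(k^*)^2}{\alpha_{\max}^2},
\]
and for every such $P$ the gain~\eqref{eq:gain} with $k=k^*$ achieves consensus.
\end{theorem}

\begin{proof}
For $K=0$ we have $X(t)=A^tX(0)S^t$, so $\|X(t)\|\le\|\bar A^t\|\,\|X(0)\|$. This proves the first claim.

In the other case $\alpha_{\max}>0$, so $(\bar A,B)$ is controllable. Let $e=\max_{i,j}|\alpha_i-k^*\lambda_{c,j}|$, and note that $e\le\lambda_{c,\max}d$. Since $\alpha_{\max}^2\sigma=\min_{i,j}[\alpha_i^2-(\alpha_i-k^*\lambda_{c,j})^2]$, condition~\eqref{eq:cond} gives
\begin{equation}\label{eq:chain}
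\alpha_{\max}^2\sigma_c<\alpha_{\min}^2-e^2\le\alpha_{\max}^2\sigma\le\alpha_{\max}^2-e^2.
\end{equation}
Thus $\sigma>\sigma_c$, and $P$ exists by Lemma~\ref{lem:mare}. For a unit vector $y$, the numbers $y^\top Sy$ and $y^\top\Lc y$ are weighted averages of the $\alpha_i$ and of the $\lambda_{c,j}$, respectively. Hence the symmetric matrix $S-k^*\Lc$ has norm at most $e$. The last inequality in~\eqref{eq:chain} now gives~\eqref{eq:norm}, and Lemma~\ref{lem:pyth} applies.
\end{proof}

The same two lemmas give a less conservative test.

\begin{corollary}\label{cor:norm}
Under Assumptions~\ref{ass:ctrb} and~\ref{ass:prop}, the LIMAS~\eqref{eq:limas} is consensusable if, for some $k\in\RR$,
\begin{equation}\label{eq:sharp}
\mah(\bar A)\,\|\I-\alpha\Lp-k\Lc\|<\alpha_{\max}.
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:mare} and~\ref{lem:pyth} with $\sigma=1-\|S-k\Lc\|^2/\alpha_{\max}^2>\sigma_c$.
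\end{proof}

\subsection{Discussion of the proof}

Each of the three parts of the proof in~\cite{turan} has been replaced. The simultaneous diagonalization and the modal Lyapunov inequalities give way to the single estimate of Lemma~\ref{lem:pyth}. The min--max analysis reduces to the line~\eqref{eq:chain}, in which optimality of $k^*$ plays no role. The quoted Riccati theorem is replaced by the series~\eqref{eq:P}. Its verification needs no Riccati iteration, and it treats stable, unstable, and unit-modulus eigenvalues of any multiplicity alike.

Several ingredients have precedents. Gains of the form~\eqref{eq:gain} are used in~\cite{you}. For a single mode without physical coupling, Lemma~\ref{lem:pyth} is the familiar gain-margin calculation of~\cite{you} and~\cite[Proposition~2]{li}. The bound $\|S-k^*\Lc\|\le e$ is a case of Weyl's inequalities, which \cite[Theorem~2]{turan} uses to handle noncommuting Laplacians for scalar agents. The projection $\Pi$ is what makes this bound usable for agents of any order.

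The proof of Theorem~\ref{thm:main} shows that \eqref{eq:cond} implies~\eqref{eq:sharp}. For $\alpha=0$ and $k=2/(\lambda_{c,\max}+\lambda_{c,\min})$, condition~\eqref{eq:sharp} becomes
\[
\mah(A)\,\frac{\lambda_{c,\max}-\lambda_{c,\min}}{\lambda_{c,\max}+\lambda_{c,\min}}<1.
\]
This is the necessary and sufficient condition of~\cite{you}, which, as noted in~\cite{turan}, is not recovered by~\eqref{eq:cond}.

\section{An Example}\label{sec:example}

Take $N=3$, $\alpha=1/20$, and
\[
A=\begin{bmatrix}2&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Let the only physical edge have weight $a_{12}=1$, and let $b_{12}=b_{13}=1$ and $b_{23}=3/2$. The range of $\Lcal_p$ is spanned by $[1,-1,0]^\top$, which is not an eigenvector of $\Lcal_c$. The Laplacians therefore do not commute, and \cite[Theorem~3]{turan} does not apply.

The eigenvalues of $S$ are $1$ and $9/10$, and those of $\Lc$ are $3$ and $4$. Hence $\bar A=A$, $\sigma_c=3/4$, $k^*=67/240$, and $d=13/240$. After multiplication by $16$, condition~\eqref{eq:cond} reads $169/3600<216/3600$. By Theorem~\ref{thm:main}, the network is consensusable.

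\section{Conclusions and Future Perspectives}\label{sec:conclusion}

For controllable single-input agents with $A_p=\alpha A$, the algebraic consensusability theorem of~\cite{turan} follows from one explicit Lyapunov matrix and one orthogonal decomposition. The argument covers any undirected physical graph and any connected undirected communication graph. It uses the proportionality of $A_p$ and $A$ to write the uncontrolled update as the single product $AXS$. We leave open whether a comparable estimate exists for general coupling matrices.

\end{document}
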